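\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,float}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Memory times bandwidth: near-optimal error buffers\\ for AllReduce with sparse or low-rank gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error feedback saves communication by keeping a buffer as large as the model. Experiments suggest that most of this buffer can be sketched away when gradients are structured. We study how far any method can go when $N$ workers keep $M$ private bits each and communicate only through a collective, such as AllReduce, that returns $B$ bits per round.

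For $s$-sparse gradients with bounded entries in dimension $d$, the best achievable gradient variance exceeds that of uncompressed SGD by the factor
\[
\max\Big\{1,\ \min\Big\{\frac{Ns}{B},\ \frac{d}{M+B},\ \sqrt{\frac{ds}{MB}}\Big\}\Big\}.
\]
A count sketch combined with random-block AllReduce attains the last term. Memory and bandwidth therefore multiply, and $M=B=\sqrt{ds}$ suffices for the rate of SGD. For $n\times n$ gradients of rank $k$ and bounded spectral norm, the condition for matching SGD is the same with $s=nk$, but the exponent $1/2$ becomes $2/3$ once $N$ exceeds a fixed power of $d$. The results extend to every decay profile of entries or singular values.

All statements hold up to powers of $\log(Nd)$, for long runs on mean-square smooth losses, and for budgets at least polylogarithmic ($n$ times that for matrices). The lower bounds concern regularized convex problems and allow arbitrary nonlinear aggregation. The upper bounds also cover nonconvex losses.
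\end{abstract}

\section{Introduction}

Data-parallel training uses $N$ workers to solve
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}F(x):=f(x)+\frac{\mu}{2}\|x\|^2,\qquad f(x)=\E_\xi f(x,\xi),
\end{equation}
where $\mu\ge0$ is the weight decay. Each worker is short of two resources: \emph{bandwidth} to exchange gradients, and \emph{memory} to hold what it has not yet sent. We ask how the best possible convergence rate depends on both.

\textbf{Communication efficiency.} Compressed gradients can retain the leading term of the SGD rate if each worker stores its compression error and sends it later \cite{stich,karimireddy}. Compressors compatible with AllReduce are preferred, because the aggregate hardly grows with $N$ \cite{vogels}. Aggregation has a cost, however. A sum of many sparse vectors is dense, and a sum of many low-rank matrices has full rank. Chen et al.\ \cite{chen} quantify a related one-round cost for secure aggregation of one-hot vectors.

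\textbf{Memory in communication efficient methods.} Our starting point is ConEF, by Li, Zheng, Raman, Shrivastava and Giannakis \cite{conef}. It combines an all-reducible gradient compressor with a compressed error buffer. Using random blocks and a count sketch \cite{charikar}, its authors report savings of $80$--$90\%$ of the buffer, which they relate to a power-law decay of its entries. Their analysis sees the sketch only through a variance parameter, so it does not capture this structure. They suggest a tradeoff between memory and convergence, without a lower bound. Compressed error buffers also appear in \cite{rothchild,modoranu}.

\textbf{Known lower bounds.} Bounds for bit-limited estimation and optimization usually treat workers that send separate messages \cite{braverman,barnes,acharya}. Memory bounds for summing a single stream are given in \cite{coin,wu}. These results do not give the tradeoff for AllReduce. Separate messages leave the workers independent given the transcript, while a single aggregated bit can correlate all of them. Merging the workers into one machine loses too much, since that machine would have $NM$ bits of pooled memory.

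Our contributions are as follows. Each holds up to logarithmic factors, for large $T$, under the assumptions of Sections \ref{sec:prelim} and \ref{sec:method}.
\begin{itemize}
\item For every envelope on the sorted magnitudes of the gradient and every $N$, we determine the optimal tradeoff among memory, bandwidth and convergence on regularized convex problems (Theorems \ref{thm:upper} and \ref{thm:lower}). It contains a regime governed by the product $MB$.
\item The optimal method is explicit and stores one copy of the model. In the product regime it uses the two components of ConEF, with a different schedule.
\item For low-rank gradients we determine, for every $N$, which budgets match SGD. For $N\ge d^{C}$ we determine the whole tradeoff, which has a different exponent (Theorem \ref{thm:matrix}).
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} The Euclidean or Frobenius norm is $\|\cdot\|$. The letters $c,C$ denote positive absolute constants, and $\ell=\log_2(4Nd)$. We take $d\ge4$ and $M,B\ge1$. A random vector $X$ has \emph{proxy} $v$ if $\E e^{\ip{y}{X}}\le e^{v\|y\|^2/2}$ for all $y$.

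\textbf{How gradients are communicated.} In an \emph{$(M,B)$-method}, worker $i$ has a state $W^i\in\{0,1\}^M$. The public history consists of all random coins and all earlier broadcasts. Round $t=1,\dots,T$ has three steps.
\begin{enumerate}
\item Worker $i$ chooses a point from its state and the public history. It receives a stochastic gradient $g_t^i$ there, computed from a fresh independent sample.
\item A string $\Pi_t\in\{0,1\}^B$ is broadcast. It may be \emph{any} function of the public history and of all the pairs $(W^i_{t-1},g^i_t)$.
\item Worker $i$ computes $W_t^i$ from $W^i_{t-1}$, $g^i_t$ and the public history, which now includes $\Pi_t$.
\end{enumerate}
The output $\hat x$ is a function of the public history. Coins and scratch space within a round are not charged.

The model includes AllReduce, AllGather with $B$ bits in total, and several adaptive collectives per round. It excludes private channels between workers, such as storing the partial sums that pass through a ring. Our lower bounds let workers read the entire history for free. Our algorithm needs only the current model, the round number and the coins.

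\begin{assumption}\label{as:smooth}
The stochastic gradient satisfies $\E g(x,\xi)=\nabla f(x)$ and $\E\|g(x,\xi)-g(y,\xi)\|^2\le L^2\|x-y\|^2$.
\end{assumption}

\begin{assumption}\label{as:profile}
For a known nonzero profile $a_1\ge a_2\ge\dots\ge0$, one of the following holds.

\emph{Vector case} ($\nu=1$): the $k$-th largest magnitude in $g(x,\xi)$ is always at most $a_k$, for $k\le d$.

\emph{Matrix case} ($\nu=n$, $d=n^2$): the $k$-th singular value of $g(x,\xi)\in\R^{n\times n}$ is always at most $a_k$, for $k\le n$.
\end{assumption}

Set $a_k=0$ beyond these ranges. An \emph{atom} is a $1$-sparse vector or a rank-one matrix, so $O(\nu)$ numbers describe it. Our bounds are stated in terms of
\begin{equation}\label{eq:V}
\kappa_p(s)=\max\Big\{1,\ \min\Big\{\frac{Ns}{B},\ \frac{d}{M+B},\ \Big(\frac{ds}{MB}\Big)^{p}\Big\}\Big\},
\qquad
\V_p=\max_k\ k\,a_k^2\,\kappa_p(\nu k).
\end{equation}
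The variance bound for uncompressed SGD is $\sum_ka_k^2$, which is within a factor $\ell$ of $\max_kka_k^2$. Thus $\kappa_p$ measures the slowdown.

\section{Memory saving via blockwise error buffers}\label{sec:method}

The sum over all workers loses the structure of a gradient. A single worker's sum over a short window keeps it. We therefore store the error in compressed form and send it in dense form, one block at a time. A smaller block saves memory twice: less of each gradient falls inside it, and it takes fewer rounds to send.

\subsection{The method}

Let $\clip(g,\alpha)$ cap the magnitudes of the entries, or the singular values, at $\alpha$. Split the gradient into at most $\ell$ pieces:
\[
g=\sum_{j\ge0}h_j(g),\qquad h_j(g)=\clip(g,a_{2^j})-\clip(g,a_{2^{j+1}}).
\]
Piece $j$ is a sum of at most $k=2^{j+1}$ orthogonal atoms of norm at most $a=a_{2^j}$. Numbers are stochastically rounded to words of $O(\ell)$ bits. Each piece receives $m=\lfloor M/(C\ell^2)\rfloor$ words of memory and $b=\lfloor B/(C\ell^2)\rfloor$ words per round. During an epoch of $\tau=16\lceil d/b\rceil$ rounds, it estimates its own mean by one of two schedules.

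\textbf{Gather.} The message has $\lfloor b/(2\nu)\rfloor$ slots, shared as evenly as possible among the workers. The owner of a slot writes into it a uniformly random one of its $k$ atoms, padding with zero atoms if needed. The other workers write zero. The estimate is $k$ times the average over all slots in the epoch.

\textbf{Block.} Partition the coordinates into $P$ blocks of size at most $D$, and put $H=\lceil D/b\rceil$. For each block in turn, workers add the restriction of the piece to their buffers for $H$ rounds. They then all-reduce the decoded buffers during the next $H$ rounds. If $D\le b$, they send at once and need no buffer. The pass over all blocks is repeated as often as fits, and each block is estimated by the average of its samples.

The buffer is dense when $D\le m$. The blocks, and the buffer for larger $D$, are as follows.
\begin{itemize}
\item \emph{Vectors.} Arrange the coordinates, with padding, in a $D\times P$ array. Shift each row cyclically by an independent public uniform amount, and use the columns as blocks. The buffer is a fresh count sketch with an odd number $\Theta(\ell)$ of rows, decoded by the median.
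\item \emph{Matrices.} The blocks are $q\times q$ submatrices, so $D=q^2$. The buffer lists the restricted factors of the atoms.
\end{itemize}

\begin{algorithm}[H]
\caption{One epoch with step size $\eta$}\label{alg}
\begin{algorithmic}[1]
\State $x\gets(1-\eta\mu)x$
\For{$t=1,\dots,\tau$}
\State each worker computes a gradient at the current $x$ and splits it into pieces
\State each piece updates its buffer and fills its $b$ words according to its schedule
\State one integer AllReduce adds the workers' words
\State $x\gets x-\eta\cdot(\text{the contribution of this broadcast to the estimates})$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:smooth} and \ref{as:profile} hold, with $M,B\ge C\nu\ell^4$. Put $p=1/2$ for vectors and $p=2/3$ for matrices. With suitable schedules and step sizes, Algorithm \ref{alg}, started at $0$ and stopped at a random epoch, is an $(M,B)$-method with the following guarantees as $T\to\infty$.

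(i) If $f$ is convex and $\mu>0$, then
\[
\E F(\hat x)-\min F\le\frac{C\ell^5\,\V_p}{\mu NT}+o(1/T).
\]

(ii) If $\mu=0$ and $f(0)-\inf f\le\Delta$, then
\[
\E\|\nabla f(\hat x)\|^2\le C\sqrt{\frac{L\Delta\,\ell^5\,\V_p}{NT}}+O(1/T).
\]
The remainders depend only on $d,N,M,B,L,\mu,\Delta$ and the profile.
\end{theorem}

The proof is in Appendix \ref{app:upper}.

\section{Limits of memory saving}

Fix $L,\mu>0$ and a profile. Let $\mathcal R_T$ be the minimax value of $\E F(\hat x)-\min F$. The infimum is over $(M,B)$-methods, and the supremum is over convex instances satisfying Assumptions \ref{as:smooth} and \ref{as:profile}.

\subsection{Any number of workers}

\begin{theorem}\label{thm:lower}
In both the vector and the matrix case, for all $N,M,B\ge1$,
\[
\liminf_{T\to\infty}\ \mu NT\,\mathcal R_T\ \ge\ c\,\V_{1/2}/\ell .
\]
\end{theorem}

The proof, in Appendix \ref{app:lower}, periodically reveals every worker's memory. Its main step is Lemma \ref{lem:oneshot}. A broadcast bit can extract information from all workers at once, but a private bit is worth only one worker's share. This remains true when the broadcasts steer what the workers store.

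\subsection{Low-rank gradients with many workers}

Revealing the memories is too generous for matrices. A stored rank-one atom is spread over many coordinates, and the collective can read only a few directions at a time.

\begin{theorem}\label{thm:matrix}
There is an absolute constant $C$ such that, in the matrix case with $N\ge d^C$,
\[
\liminf_{T\to\infty}\ \mu NT\,\mathcal R_T\ \ge\ c\,\V_{2/3}/\ell^3 .
\]
\end{theorem}

The proof, in Appendix \ref{app:matrix}, follows the stored information through all dyadic time scales.

\section{Consequences}

In this section we assume the budget condition of Theorem \ref{thm:upper} and suppress powers of $\ell$.

\textbf{When is the rate of SGD attainable?} Take $a_1=\dots=a_k$ and $a_{k+1}=0$, and put $s=\nu k$. This describes $k$-sparse or rank-$k$ gradients. The condition $\kappa_p\lesssim1$ is the same for both values of $p$. By Theorems \ref{thm:upper} and \ref{thm:lower}, the rate of SGD is therefore attainable if and only if
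\[
B\gtrsim Ns\qquad\text{or}\qquad M+B\gtrsim d\qquad\text{or}\qquad MB\gtrsim ds .
\]
The first option sends every worker's gradient. The second uses a full message or a full buffer. In the third, which applies when $s\ll B\ll\min\{Ns,d\}$, the necessary and sufficient fraction of the buffer is $M/d\approx s/B$.

\textbf{The product regime needs several workers.} The term $\sqrt{ds/(MB)}$ is the geometric mean of $s/B$ and $d/M$. For $N=1$ it never beats both other terms in \eqref{eq:V}.

\textbf{Power laws.} Take the vector profile $a_k=k^{-\alpha}$ with $\alpha>1/2$, and let $B\le M\le d\le N$. The last two terms of $\kappa_{1/2}(k)$ cross at $k\approx dB/M$. Maximizing over $k$ gives
\[
\V_{1/2}\ \asymp\ 1+
\begin{cases}
(d/M)^{2-2\alpha}B^{1-2\alpha},& 1/2<\alpha\le3/4,\\[2pt]
\sqrt{d/(MB)},&\alpha\ge3/4.
\end{cases}
\]
For $\alpha\le3/4$, matching SGD thus requires $M\gtrsim d/B^{(2\alpha-1)/(2-2\alpha)}$, and this suffices. Faster decay brings no further polynomial gain: the threshold stays at $d/B$.

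\section{Conclusion and future work}

Under AllReduce, structure in the gradients lets a small buffer and a small message together do the work of a full buffer. We have determined this tradeoff, up to logarithmic factors, for all magnitude profiles, and for all singular value profiles when $N\ge d^C$.

For matrices and smaller $N$, our exponents $1/2$ and $2/3$ do not match. We have not optimized the lower-order terms in $T$, proved a matching nonconvex lower bound, or tested the method experimentally.

\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Constants hidden in $O(\eta^j)$ may depend on the fixed parameters. Consider one piece $h$, with parameters $k$ and $a$. Clipping is a projection onto a convex set, so $h$ is $2$-Lipschitz. Also $\|h\|^2\le ka^2$.

\textbf{Rounding.} Fix a large constant $c_0$. Round the entries, or independently the two factors of each matrix atom, without bias to a fixed grid. Choose the grid so that each atom changes by at most $a2^{-c_0\ell}$. Every sum that is stored or all-reduced is then, in grid units, an integer with $O(\ell)$ bits.

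\textbf{Block size.} Any $D\le\max\{m,b\}$ fits the budgets. For larger $D$ we have $H\le2D/b$.

For matrices, the buffer needs $2qHk\le4kq^3/b$ words. We may therefore take $q\le(mb/4k)^{1/3}$.

For vectors, the sketch has width $w\asymp m/\ell$, and $w\ge10c_0\ell$ by the budget condition. We require $Hk/P\le w/60$, which holds for $D\le c\sqrt{wbd/k}$.

Take the largest $D\le d$ allowed by these rules. Then $P\le4d/D$, one pass takes at most $\tau$ rounds, and
\begin{equation}\label{eq:P}
P\le C\ell^3\max\Big\{1,\ \min\Big\{\frac d{M+B},\ \Big(\frac{d\nu k}{MB}\Big)^p\Big\}\Big\}.
\end{equation}

\textbf{One epoch.} Condition on the history at the start of an epoch, with iterate $x$. Let $x_t$ be the iterates within the epoch. The norms of all contributions in an epoch sum to at most a deterministic constant $R$. For $\eta\mu\le1$, induction over epochs gives $\mu\|x\|\le R$, and so $\|x_t-x\|\le2\eta R$.

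The estimate for our piece equals
\[
\sum_{t,i}A_{t,i}\,h\big(g(x_t,\xi_t^i)\big)+\text{(errors from rounding, atom sampling and sketching)}.
\]
Here the $A_{t,i}$ are nonnegative multiples of coordinate projections, fixed at the start of the epoch, with $\sum_{t,i}A_{t,i}=I$. By Assumption \ref{as:smooth}, replacing $x_t$ by $x$ changes the sum by $O(\eta)$ in $L^2$. The resulting \emph{frozen sum} has mean $\E h(g(x,\xi))$.

Each of the three errors has mean zero. For the sketch, the hashes of a window do not affect the gradients collected in that window. Flipping the signs of one coordinate in all rows negates its median error.

For Gather with $u$ slots, the frozen sum has variance at most $(1/N+1/u)ka^2/\tau$. Atom sampling contributes at most $Ck^2a^2/(u\tau)$. The total is at most
\[
Cka^2\,(1+\ell^2N\nu k/B)/(N\tau).
\]

For Block, at least $\tau/(4PH)$ passes fit in an epoch. The frozen sum therefore has variance at most $4Pka^2/(N\tau)$.

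It remains to bound the sketch error. At the frozen point, the $H$ rounded samples of a worker touch at most $Hk$ coordinates, independently of the shifts. The number of these in a given block is a sum of independent indicators with mean at most $w/60$. By Chernoff's bound, it exceeds $w/10$ with probability at most $2^{-w/10}$. If we round at $x$ and at $x_t$ using the same uniform variables, the results differ with probability $O(\eta)$.

With at most $w/10$ nonzero coordinates, each sketch row returns a given coordinate exactly with probability at least $0.9$. With $\Theta(\ell)$ rows, all medians are then exact except with probability $2^{-c_0\ell}$. A coordinate's error never exceeds $2Hka$. For large $c_0$, rounding and sketching together thus have second moment at most $a^2/(N\tau)+O(\eta)$.

Choose the better schedule for each piece, and add the at most $\ell$ pieces by the triangle inequality in $L^2$. Using \eqref{eq:P}, the epoch ends at
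\[
x^+=x-\eta\big(\nabla F(x)+\zeta+\beta\big),
\]
where
\[
\E\zeta=0,\qquad \E\|\zeta\|^2\le v+O(\eta),\qquad \E\|\beta\|^2=O(\eta^2),\qquad v=\frac{C\ell^5\V_p}{N\tau}.
\]

\textbf{Convergence.} There are $K=\lfloor T/\tau\rfloor$ epochs. The rest is the standard analysis of perturbed SGD.

For (i), let $r_e=\E\|x_e-x^*\|^2$ and $\delta_e=\E F(x_e)-\min F$ at the start of epoch $e$. For small $\eta$, strong convexity and smoothness give
\[
\|x-\eta\nabla F(x)-x^*\|^2\le(1-\eta\mu)\|x-x^*\|^2-\eta\big(F(x)-\min F\big).
\]
Add $\zeta$, and then add $\beta$ by Young's inequality with factor $1+\eta\mu/2$. This gives
\[
r_{e+1}\le(1-\eta\mu/2)r_e-\eta\delta_e+2\eta^2v+O(\eta^3).
\]
Take $\eta=4/(\mu u)$, where $u=e+e_0$ and $e_0$ is a sufficiently large constant. Then
\[
(u-1)\delta_e\le\frac\mu4\big[(u-1)(u-2)r_e-u(u-1)r_{e+1}\big]+\frac{8v}\mu+O(1/u).
\]
The bracket telescopes, and $r_0\le\sum_ka_k^2/\mu^2$. Stopping at epoch $e$ with probability proportional to $u-1$ gives excess risk at most $16v/(\mu K)+o(1/K)$.

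For (ii), smoothness gives, for small $\eta$,
\[
\E f(x^+)\le f(x)-\frac\eta4\|\nabla f(x)\|^2+2L\eta^2v+O(\eta^3).
\]
Take $\eta=\sqrt{\Delta/(LvK)}$, sum over the epochs, and stop at a uniformly random one. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\textbf{Hard distributions.} Fix $k$ and put $s=\nu k$. We define a sample $\xi$ on a finite set, a centered vector $\phi(\xi)$, and a gradient $g(\xi)$ satisfying Assumption \ref{as:profile}.
\begin{itemize}
\item \emph{Vectors.} Take $k$ disjoint groups of $\lfloor d/k\rfloor$ coordinates. Independently in each group, $\phi$ has a uniform sign at a uniform position, and zeros elsewhere. Set $g=a_k\phi$.
\item \emph{Matrices.} Let $\phi=UV^\top/n$ for independent uniform $U,V\in\{\pm1\}^{n\times k}$. Set $g=a_k\clip(\phi,1)$.
\end{itemize}
In both cases $\E\|\phi\|^2=k$. We let the workers see $\xi$ itself.

A \emph{window protocol} consists of $H$ rounds of a deterministic $(M,B)$-method, started from fixed states and a fixed history. Write $\Pi$ for its broadcasts and $W$ for all final states. Its \emph{gain} is
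\[
\E\big\|\E[S\mid\Pi,W]\big\|^2,\qquad S=\sum_{i\le N}\sum_{t\le H}\phi(\xi^i_t).
\]
By Lemmas \ref{lem:reduce} and \ref{lem:hard}(i), it suffices to find $H$ for which every gain is at most $C\ell NHk/\kappa_{1/2}(s)$. The gain never exceeds $\E\|S\|^2=NHk$. This settles the case $\kappa_{1/2}(s)=1$, so we may assume $M,B\le d$.

\textbf{Grouping the workers.} Put
\[
H=\Big\lceil\sqrt{Md/(Bs)}\Big\rceil,\qquad n_0=\min\{N,\lceil d/(Hs)\rceil\}.
\]
Divide the workers into $G=\lceil N/n_0\rceil$ groups of size at most $n_0$. By Lemma \ref{lem:hard}(ii), each group's part of $S$ has, up to a negligible remainder, proxy
\[
v=C\ell\,(n_0Hk/d+1/\nu).
\]
The final states of a group have at most $n_0M$ bits. They are a function of the group's own samples and of $\Pi$, which has $HB$ bits. Lemma \ref{lem:oneshot} therefore bounds the gain by $CGv(HB+n_0M)$.

Our choices give $Gn_0\le2N$, $G\le1+NHs/d$ and $n_0Hk/d\le Hk/d+1/\nu$. Hence
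\[
\frac{\text{gain}}{NH}\le C\ell k\Big(\frac{HB}d+\frac B{Ns}+\frac Md+\frac M{sH}\Big)
\le C\ell k\Big(\frac B{Ns}+\frac{M+B}d+\sqrt{\frac{MB}{ds}}\Big).
\]
This is the required bound. Maximizing over $k$ proves the theorem. \qed

\medskip
The first lemma is the usual Fisher information reduction, as in \cite{barnes}.

\begin{lemma}\label{lem:reduce}
If every window protocol of length $H$ has gain at most $NH\iota$, where $\iota>0$, then
\[
\liminf_{T\to\infty}\mu NT\mathcal R_T\ge(\E\ip g\phi)^2/(4\iota).
\]
\end{lemma}
\begin{proof}
Let $P_0$ be the law of $\xi$, and let $P_\theta=(1+\ip\theta\phi)P_0$ for small $\theta\in\R^d$. Use the loss $f(x,\xi)=\ip{g(\xi)}x$. With $m(\theta)=\E_\theta g$, the excess risk is $\|\mu\hat x+m(\theta)\|^2/(2\mu)$. The divergence of $m$ is the constant $\E\ip g\phi$.

Condition on the coins, and reveal all states after every $H$ rounds. Given what has been revealed, the next window is a window protocol. The trace of its Fisher information at $\theta=0$ equals its gain.

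The finite sample space of a window has finitely many partitions, and the Fisher information of each is continuous near $0$. So on a cube around $0$ that depends neither on $T$ nor on the method, every such trace is at most $2NH\iota$. By the chain rule, the total trace is at most $2N(T+H)\iota$.

Take a smooth prior on this cube that vanishes on the boundary and has finite Fisher trace $J_0$. The van Trees inequality \cite{gill} bounds the Bayes mean squared error from below by the squared mean divergence, divided by the sum of the data and prior Fisher traces. Thus
\[
\E\|\mu\hat x+m(\theta)\|^2\ge\frac{(\E\ip g\phi)^2}{2N(T+H)\iota+J_0}.\qedhere
\]
\end{proof}

We will use the following inequality from \cite{tropp}. For fixed $d_1\times d_2$ matrices $A_j$ and independent uniform signs $\epsilon_j$,
\begin{equation}\label{eq:tropp}
\Pr\Big(\Big\|\sum_j\epsilon_jA_j\Big\|_{\rm op}\ge t\Big)\le(d_1+d_2)e^{-t^2/(2v)},
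\quad v=\max\Big\{\Big\|\sum_jA_jA_j^\top\Big\|_{\rm op},\Big\|\sum_jA_j^\top A_j\Big\|_{\rm op}\Big\}.
\end{equation}

\begin{lemma}\label{lem:hard}
(i) $\E\ip g\phi\ge ka_k/8$.

(ii) A sum of $h\le2Nd$ independent copies of $\phi$ can be written as $X+X'$, where $X$ has proxy $C\ell(hk/d+1/\nu)$ and $\E\|X'\|^2\le(Nd)^{-10}$.
\end{lemma}
\begin{proof}
(i) The vector case is immediate. For matrices, $\E(U^\top U)^2=(n^2+n(k-1))I$. Therefore
\[
\E\tr(\phi\phi^\top)^2\le n^{-4}\,\E\tr\big[(U^\top U)^2(V^\top V)^2\big]\le4k.
\]
Now apply $\min\{\sigma,\sigma^2\}\ge\sigma^2/4-\sigma^4/64$ to the singular values of $\phi$.

(ii) For vectors, condition on the positions. The sum then has proxy equal to the largest number of hits on one coordinate. By Chernoff's bound this is at most $C(hk/d+\ell)$, except with probability $(4Nd)^{-20}$.

For matrices, condition on the right factors $v_1,\dots,v_{hk}$. The proxy is then $\|[v_1\cdots v_{hk}]\|_{\rm op}^2/n^2$. By \eqref{eq:tropp} this is at most $C\ell(hk+n)/n^2$, with the same exceptional probability.

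Let $X$ be the sum multiplied by the indicator of the good event. The bound on $X'$ follows from $\|\phi\|\le k$.
\end{proof}

The next lemma is the main step. The rule that produces $W_j$ may depend on $\Pi$, and so on everyone's data.

\begin{lemma}\label{lem:oneshot}
Let $\xi_1,\dots,\xi_G$ be independent and finitely valued, and let each $X_j=X_j(\xi_j)$ have proxy $v$. Let $\Pi$ be any $D$-bit function of all the $\xi_j$. Let $W_j=\omega_j(\xi_j,\Pi)$ have $m\ge1$ bits. Then
\[
\E\Big\|\E\Big[\sum_jX_j\ \Big|\ \Pi,W_1,\dots,W_G\Big]\Big\|^2\le CGv\,(D+m).
\]
\end{lemma}
\begin{proof}
Scale so that $v=1$. For random variables $A^\pi$ indexed by $D$-bit strings, Jensen's inequality gives
\begin{equation}\label{eq:softmax}
\E A^\Pi\le D+\max_\pi\ln\E e^{A^\pi}.
\end{equation}

Write the conditional expectation as $Y=y(\Pi,W)$, with $y=0$ on impossible values. For a \emph{fixed} string $\pi$, the variables $W_j^\pi=\omega_j(\xi_j,\pi)$ are independent. Refine each to $U_j^\pi$ by Lemma \ref{lem:refine}, using independent auxiliary randomness. Put
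\[
Z_j^\pi=\E[X_j\mid U_j^\pi],\qquad Z^\pi=\sum_jZ_j^\pi,\qquad R^\pi=\sum_jX_j-Z^\pi,\qquad Y^\pi=y(\pi,W^\pi).
\]

Given all the $U_j^\pi$, the vector $Y^\pi$ is fixed and $R^\pi$ has proxy $2G$. Hence $A^\pi=(\ip{Y^\pi}{R^\pi}-\|Y^\pi\|^2/4)/(4G)$ satisfies $\E e^{A^\pi}\le1$. By \eqref{eq:softmax},
\begin{equation}\label{eq:res}
\E\ip Y{R^\Pi}\le\tfrac14\E\|Y\|^2+4GD.
\end{equation}

Next fix $\pi$, drop it from the notation, and let $\Psi=\E e^{\|Z\|^2/(32G)}$, which is finite. By Cauchy--Schwarz,
\[
\Psi^2\le\E\exp\Big(\frac1{16G}\sum_j\|Z_j\|^2\Big)\cdot\E\exp\Big(\frac1{16G}\sum_{j\ne l}\ip{Z_j}{Z_l}\Big).
\]
The first factor is at most $2^{1+m/2}$, by convexity and Lemma \ref{lem:refine}.

For the second factor we use the standard decoupling argument. The off-diagonal sum is the average of $4\ip{Z_A}{Z_{A^c}}$ over all subsets $A$, where $Z_A=\sum_{j\in A}Z_j$. The $Z_j$ are independent and centered, and each has proxy $1$. Therefore
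\[
\E e^{\ip{Z_A}{Z_{A^c}}/(4G)}\le\E e^{\|Z_A\|^2/(32G)}\le\Psi,
\]
where the last step is conditional Jensen. By convexity the second factor is at most $\Psi$.

It follows that $\Psi\le2^{1+m/2}$. By \eqref{eq:softmax}, $\E\|Z^\Pi\|^2\le CG(D+m)$. Combining this with \eqref{eq:res},
\[
\E\|Y\|^2=\E\ip Y{R^\Pi+Z^\Pi}\le\tfrac12\E\|Y\|^2+4GD+\E\|Z^\Pi\|^2 .\qedhere
\]
\end{proof}

Conditioning on a short message can destroy a proxy bound, and the next lemma restores it. Its greedy construction follows the idea of density-restoring partitions \cite{goos}, with exponential tilts as the pieces, as in \cite{eldan}.

\begin{lemma}\label{lem:refine}
On a finite probability space, let $X$ have proxy $1$ and let $W$ take at most $2^m$ values. On an extension of the space there is a finitely valued $U$ that determines $W$ and has the following properties, where $Z=\E[X\mid U]$. Given any value of $U$, the vector $X-Z$ has proxy $2$. Moreover, $\E e^{\|Z\|^2/16}\le2^{1+m/2}$.
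\end{lemma}
\begin{proof}
For each $w$, start with the restriction $\rho$ of the probability measure to $\{W=w\}$. Write $|\rho|$ for its mass. The function
\[
\Lambda(y)=\ln\int e^{\ip yX}d\rho-\|y\|^2
\]
is at most $-\|y\|^2/2$, so it has a maximizer $y_*$. Let $Q$ be the probability measure proportional to $e^{\ip{y_*}X}\rho$.

The inequality $\Lambda(y_*+u)\le\Lambda(y_*)$ says that $\E_Qe^{\ip u{X-2y_*}}\le e^{\|u\|^2}$ for all $u$. So $X$ has mean $z=2y_*$ under $Q$, and $X-z$ has proxy $2$. The inequality $\Lambda(y_*)\ge\Lambda(0)$ gives $\|z\|^2\le8\ln(1/|\rho|)$.

Subtract from $\rho$ the largest multiple of $Q$ that leaves it nonnegative, and repeat. Each step shrinks the support, so the process ends. We have written the original measure as a finite mixture. Let $U$ be the mixture index.

A piece with $\|z\|^2>8t$ is extracted only when the remaining mass for its value of $w$ is below $e^{-t}$. Hence $\Pr(\|Z\|^2>8t)\le2^me^{-t}$, and
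\[
\E e^{\|Z\|^2/16}\le\int_0^\infty\min\{1,2^mx^{-2}\}\,dx=2^{1+m/2}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:matrix}}\label{app:matrix}

Use the matrix distribution of Appendix \ref{app:lower}, for which $\Cov\phi=(k/d)I$. As before, we may assume $M,B\le d$. Let $H$ be the least power of two with $HB\ge d$. For a large constant $C_1$, put
\[
D_*=(MB/k)^{2/3},\qquad \Gamma=C_1\ell\,\frac{Nk\,(M+B+D_*)}{dB}.
\]
We show that every window protocol has gain at most $C\ell^2\,\Gamma HB$. Since $D_*/d=(MB/(ds))^{2/3}$, the theorem then follows from Lemmas \ref{lem:reduce} and \ref{lem:hard}(i), together with the trivial gain bound $NHk$.

\textbf{Step 1: remove the leading directions.} Fix a string $\pi\in\{0,1\}^{HB}$. Let $W_t^i$ be the state that worker $i$ would hold after round $t$ if the broadcasts were $\pi$. For fixed $\pi$ the workers are independent. Everything in Steps 1--3 refers to this experiment.

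For a dyadic interval $I=(r,t]$, let $S_I^i$ be the sum of worker $i$'s vectors $\phi$ over $I$. Put
\[
D_I=|I|B,\qquad A_I^i=\E[S_I^i\mid W_r^i,W_t^i].
\]
Let $E_I$ be spanned by the top $\min\{D_I,d\}$ eigenvectors of $\sum_i\Cov A_I^i$, with ties broken by a fixed rule. Let $Z_I^i$ be the projection of $A_I^i$ onto $E_I^\perp$. These objects depend on $\pi$ only through its first $t$ broadcasts. At the root, $Z_I^i=0$. We claim that
\begin{equation}\label{eq:cov}
\sum_i\Cov Z_I^i\preceq\Gamma\,\mathrm{Id}.
\end{equation}

If $D_I\le D_*$, this follows from $\Cov A_I^i\preceq(|I|k/d)\,\mathrm{Id}$. If $D_*<D_I<d$, condition on $W_r^i$ and apply Lemma \ref{lem:subspace} to $E_I$. The average of the top $D_I$ eigenvalues, and hence every remaining eigenvalue, is at most
\[
\frac{C\ell NM\,(|I|k+\sqrt{D_I})}{d\,D_I}
=\frac{C\ell N}{dB}\Big(Mk+\frac{MB}{\sqrt{D_I}}\Big)\le\Gamma .
\]

\textbf{Step 2: telescope.} If $I$ has halves $I_1$ and $I_2$, put $K_I^i=Z_{I_1}^i+Z_{I_2}^i-Z_I^i$. If $|I|=1$, put $K_I^i=S_I^i-Z_I^i$. Split
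\[
K_I^i=Q_I^i+R_I^i,\qquad Q_I^i=\E[K_I^i\mid W_r^i,W_t^i].
\]
Both $Z_I^i$ and $Q_I^i$ are centered given $W_r^i$, and $R_I^i$ is centered given $(W_r^i,W_t^i)$.

The Markov property gives $\E[A_{I_1}^i+A_{I_2}^i\mid W_r^i,W_t^i]=A_I^i$. Therefore $Q_I^i$ lies in $E_I+E_{I_1}+E_{I_2}$, or in $E_I$ for a leaf. This subspace has dimension at most $2D_I$.

Omitting the index $i$ will mean summing over the workers.

\textbf{Step 3: a good event.} Consider the matrices
\[
\sum_i\Cov(Z_I^i\mid W_r^i),\qquad\sum_i\Cov(Q_I^i\mid W_r^i),\qquad\sum_i\Cov(R_I^i\mid W_r^i,W_t^i).
\]
Each is a sum of independent matrices. By \eqref{eq:cov} and $\Gamma\ge Nk/d$, each has mean at most $9\Gamma\,\mathrm{Id}$.

All the single-worker vectors have norm at most $Cd^2$. Apply Hoeffding's inequality to each entry, with deviation $\Gamma/d\ge N/d^2$, and take a union bound over all entries, all $I$ and all $\pi$. All these matrices then have norm at most $10\Gamma$, except with probability
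\[
Cd^3\,2^{2d}\,e^{-cN/d^{12}}.
\]
For $N\ge d^C$, the exceptional event contributes at most $1$ to each second moment below.

\textbf{Step 4: substitute the true broadcasts.} Let $\mathcal F_r$ be generated by all samples up to round $r$. Given $\mathcal F_r$, the first $r$ broadcasts are fixed, and only $2^{D_I}$ continuations over $I$ remain.

We use the following consequence of Bernstein's inequality and a union bound. Suppose there are at most $e^{CD_I}$ variables $X_\alpha$. Suppose that each is, conditionally on its own $\sigma$-field, a sum of independent centered terms bounded by $Cd^2$, with conditional variance $v_\alpha$. Then
\begin{equation}\label{eq:max}
\E\max_\alpha X_\alpha^2\,\mathbf 1\{v_\alpha\le10\Gamma\}\le C(\Gamma D_I+d^4D_I^2)\le C\Gamma D_I .
\end{equation}

From now on, $Z_I$, $Q_I$ and $R_I$ are evaluated at $\pi=\Pi$. Let $Y=\E[S\mid\Pi,W]$, and put
\[
Y_I=\E[Y\mid\mathcal F_t]-\E[Y\mid\mathcal F_r],\qquad b_I=\E[Z_I\mid\mathcal F_r].
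\]
We apply \eqref{eq:max} three times, each time taking the maximum over all continuations.
\begin{enumerate}
\item[(a)] The direction of $b_I$ is $\mathcal F_r$-measurable. Testing $Z_I$ against it and using Jensen's inequality gives $\E\|b_I\|^2\le C\Gamma D_I$.
\item[(b)] Test $Q_I$ against a $\frac12$-net of the unit sphere of its subspace. Such a net needs at most $5^{2D_I}$ points, so $\E\|Q_I\|^2\le C\Gamma D_I$.
\item[(c)] The future of the protocol depends on $\mathcal F_t$ only through the broadcasts and the states at time $t$. So $Y_I$ is a function of the first $t$ broadcasts and the states at times $r$ and $t$. For each continuation, evaluate this function at the states that the continuation would produce, using $0$ for impossible values. Conditioning on these states and on $\mathcal F_r$ fixes its direction, while the $R_I^i$ remain independent and centered. Hence \eqref{eq:max} and Cauchy--Schwarz give $\E\ip{Y_I}{R_I}\le(C\Gamma D_I\,\E\|Y_I\|^2)^{1/2}$.
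\end{enumerate}

\textbf{Step 5: sum over the scales.} Define $\widetilde K_I$ like $K_I$, with each $Z_J$ replaced by $Z_J-b_J$. The sum telescopes to $S=\sum_I\widetilde K_I$. Each $\widetilde K_I$ is $\mathcal F_t$-measurable and centered given $\mathcal F_r$. It differs from $Q_I+R_I$ by at most three vectors $b_J$, each with $|J|\le|I|$. By (a)--(c),
\[
\E\ip Y{\widetilde K_I}=\E\ip{Y_I}{\widetilde K_I}\le\big(C\Gamma D_I\,\E\|Y_I\|^2\big)^{1/2}.
\]
Within one level the $Y_I$ are orthogonal martingale differences, and the $D_I$ add up to $HB$. There are at most $\ell$ levels. By Cauchy--Schwarz,
\[
\E\|Y\|^2=\E\ip YS\le\ell\,\big(C\Gamma HB\,\E\|Y\|^2\big)^{1/2}.
\]
This is the required bound on the gain. \qed

\begin{lemma}\label{lem:subspace}
Let $\Sigma=\sum_{l\le h}u_lv_l^\top$, where $h\le2d^2$ and the $u_l,v_l\in\{\pm1\}^n$ are independent and uniform. Let $E$ be a $D$-dimensional space of $n\times n$ matrices, with orthogonal projection $\mathcal P_E$. For every $M$-bit function $W$ of these vectors,
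\[
\E\big\|\mathcal P_E\,\E[\Sigma\mid W]\big\|^2\le C\ell M\,(h+\sqrt D).
\]
\end{lemma}
\begin{proof}
If $X$ has proxy $v$, Jensen's inequality gives $\|\E[X\mid W=w]\|^2\le2v\ln(1/\Pr(W=w))$. Thus $\E\|\E[X\mid W]\|^2\le2vM$. It suffices to split $\mathcal P_E\Sigma$ into three parts that have proxy $C\ell(h+\sqrt D)$ after a negligible truncation, as in Lemma \ref{lem:hard}(ii).

Let $y_1,\dots,y_D$ be an orthonormal basis of $E$. Let $P$ and $Q$ project onto the eigenvectors of $\sum_jy_jy_j^\top$ and of $\sum_jy_j^\top y_j$, respectively, whose eigenvalues exceed $\sqrt D$. Both sums have trace $D$, so $P$ and $Q$ have rank at most $\sqrt D$. Write
\[
\Sigma=P^\perp\Sigma+P\Sigma Q^\perp+P\Sigma Q .
\]

Given the $v_l$, the vector $\mathcal P_E(P^\perp\Sigma)$ has proxy $\|\mathcal T\|_{\rm op}^2$, where $\mathcal T:E\to\R^{nh}$ maps $y$ to $(P^\perp yv_l)_{l\le h}$. This operator is a series in the signs that make up the $v_l$. Its two variance parameters in \eqref{eq:tropp} are at most
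\[
h\qquad\text{and}\qquad\Big\|P^\perp\sum_jy_jy_j^\top P^\perp\Big\|_{\rm op}\le\sqrt D .
\]
So $\|\mathcal T\|_{\rm op}^2\le C\ell(h+\sqrt D)$, except with probability $(4Nd)^{-20}$.

For the second part, condition on the $u_l$ and apply the same argument to $y\mapsto(Q^\perp y^\top Pu_l)_{l\le h}$.

Given the $v_l$, the third part has proxy $\|[Qv_1\cdots Qv_h]\|_{\rm op}^2$. Since $Q$ has rank at most $\sqrt D$, \eqref{eq:tropp} gives the same bound.
\end{proof}

\end{document}
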